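# The Geometry of Predictive Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive complexity measures how hard an individual string is to predict under a given loss function. For log loss it is a variant of Kolmogorov complexity, but for other losses it need not exist. Vovk and Watkins showed in 1998 that mixability is sufficient for existence. Necessity has, to our knowledge, been established only for two outcomes. We settle the existence problem by working with the concave support function of the superprediction set. First, a game with finitely many outcomes has a predictive complexity if and only if it is mixable and this function is upper semicomputable. Second, for every computable game we determine the exact order of the additive error with which a weak complexity exists. For convex games it is a modulus of smoothness of the support function, and every concave sublinear order of growth occurs. Third, under natural effectivity assumptions, mixability remains necessary with infinitely many outcomes. No differentiability or boundedness of the loss is assumed.

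**Keywords:** predictive complexity, superloss processes, mixability, superprediction sets, support functions, anti-norms, Cobb–Douglas loss, Hellinger distance.

## 1. Introduction

A string can be hard to predict because our method is poor, or because no method would do well. To separate the two possibilities one needs a measure of difficulty that refers to no particular method. The measure proposed by Vovk and Watkins (1998) is built from three things:

1. a *game*, which specifies the loss vectors available in one round;
2. the *superloss processes*, which generalise the cumulative losses of computable strategies;
3. a *universal* superloss process, no larger than any other up to an additive constant.

The universal process is called predictive complexity. For log loss it is the negative logarithm of the a priori semimeasure (Zvonkin and Levin, 1970). The first question about the notion is which games possess it.

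Vovk and Watkins (1998) proved existence for computable mixable games. Kalnishkan and Vyugin (2002b) obtained the first non-existence results for convex games, and Kalnishkan, Vovk and Vyugin (2004a) showed that mixability is the exact criterion for *binary* games. Kalnishkan (2015) surveys the theory for finite alphabets. The binary criterion does not extend by restricting the alphabet: Example 18 is a non-mixable game all of whose two-outcome restrictions are the log loss game.

When there is no universal process one can weaken the requirement, and allow an error $O(f(T))$ on strings of length $T$. Kalnishkan and Vyugin (2002a) showed that $f(T)=\sqrt T$ suffices for many games; see also (Kalnishkan and Vyugin, 2008). This is sharp for absolute loss (Kalnishkan and Vyugin, 2002b). We know of no determination of the admissible $f$ for a general game, even a binary one.

We answer both questions. Let $\rho$ be the conditional Bayes risk of the game, and put

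$$
\Phi(T)=\sup_{p,q}\ \frac{\rho\big(\frac{p+q}{2}\big)-\frac{\rho(p)+\rho(q)}{2}}{\frac1T+1-\sum_y\sqrt{p_yq_y}},
$$

where $p$ and $q$ range over distributions on the outcomes. For computable games the answer is given in Table 1.

| Superprediction set | Least possible order of the additive error |
|---|---|
| mixable | $1$ |
| convex, not mixable | $\Phi(T)$, which is unbounded and $o(T)$ |
| not convex | $T$ |

*Table 1: Summary of Theorems 13 and 14.*

Section 2 fixes definitions. Section 3 studies $\Phi$. Section 4 derives the obstructions to universality, and Section 5 shows how to build new processes from old. Section 6 assembles the existence theorems, Section 7 gives examples, and Section 8 concludes.

### 1.1 Motivation, Context and Sources

Our starting point is the viewpoint of Williamson and Cranko (2023). They take the superprediction set as primitive and treat the Bayes risk as its concave support function, an *anti-norm* on the whole orthant. They also show that losses are naturally combined by means of a further loss.

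Both ideas are used here. A norm has a modulus of smoothness, and $\Phi$ is a counterpart for anti-norms. Homogeneity and superadditivity turn it into a lower bound on every process. For the matching upper bound we combine processes by means of the Cobb–Douglas loss, whose own anti-norm generates the Hellinger distance.

Several other ingredients are borrowed:

- The enumeration of processes follows Vovk and Watkins (1998). The recovery of $\rho$ from expected complexity follows Kalnishkan, Vovk and Vyugin (2004b).
- The description of mixability by comparison with Shannon entropy is due to van Erven et al. (2012) and Mhammedi and Williamson (2018); see also Cabrera Pacheco and Williamson (2023). Aggregation with other entropies appears in Reid et al. (2015).
- Lemma 8 is Le Cam's two-point method applied to a Jensen gap, as in Audibert (2009). Hellinger moduli of a different kind were used by Donoho and Liu (1991).

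Lower bounds for prediction with expert advice (Haussler et al., 1998; Vovk, 1998) do not by themselves decide our problem. The constant in the definition of complexity may depend arbitrarily on the competitor, and the competitor has to be effective. Lemma 9 deals with this difference.

## 2. Preliminaries

### 2.1 Basic Notation

The outcomes are $[n]=\{1,\dots,n\}$ with $n\ge2$, and $\Delta$ is the closed probability simplex. We write $\|z\|$ for the $1$-norm and $\mathbf 1$ for the all ones vector. The empty string is $\Lambda$, and $|x|$ is the length of $x\in[n]^*$. For $x=y_1\cdots y_T$, $u\in\mathbb R^n$ and $p\in\Delta$, let

$$u[x]=\sum_t u_{y_t},\qquad p^x=\prod_t p_{y_t}.$$

The squared Hellinger distance is

$$h(p,q)=1-\sum_y\sqrt{p_yq_y}=\tfrac12\sum_y(\sqrt{p_y}-\sqrt{q_y})^2.$$

We write $f\lesssim g$ if $f\le Cg$ for some constant $C$, and $f\asymp g$ if also $g\lesssim f$.

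### 2.2 Superprediction Sets and Support Functions

A *game* is a nonempty closed set $S\subseteq\mathbb R^n_{\ge0}$ with $S+\mathbb R^n_{\ge0}=S$. It need not be convex. Its rational points are dense in it. We denote its closure in the compact space $[0,\infty]^n$ by $\bar S$.

In the customary presentation one is given a continuous loss $\lambda\colon\Gamma\times[n]\to[0,\infty]$ on a compact set $\Gamma$, in which the predictions with finite loss vectors are dense. Then $\bar S$ is the set of vectors that dominate some $\lambda(\gamma,\cdot)$.

The *concave support function* of $S$ is

$$\rho(z)=\inf_{s\in S}\langle s,z\rangle,\qquad z\in\mathbb R^n_{\ge0}.$$

It is nonnegative, nondecreasing, $1$-homogeneous and superadditive. Being closed and concave on a polyhedron, it is continuous (Rockafellar, 1970, Theorem 10.2). If $S$ is convex, separation gives

$$S=\{s\in\mathbb R^n \mid \langle s,p\rangle\ge\rho(p)\ \text{for all }p\in\Delta\}.\tag{1}$$

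Conversely, (1) associates a convex game with every continuous nonnegative superlinear function $\rho$ on the orthant.

A game is *$\eta$-mixable* if for all $u,v\in S$ and $\pi\in(0,1)$ it contains the vector

$$g_y=-\eta^{-1}\ln\big(\pi e^{-\eta u_y}+(1-\pi)e^{-\eta v_y}\big).\tag{2}$$

The same then holds for $\bar S$, by continuity. The game is *mixable* if it is $\eta$-mixable for some $\eta>0$. Since $g\le\pi u+(1-\pi)v$, mixable games are convex.

### 2.3 Effectivity

A function $F$ with values in $[0,\infty]$ is *upper semicomputable* if the set of pairs $(x,r)$ with $r$ rational and $F(x)<r$ is computably enumerable (c.e.). We call a game *semicomputable* (respectively *computable*) if $\rho$ is upper semicomputable (respectively computable) on the rational points of $\Delta$. A computable loss on an effectively compact set of predictions gives a computable game.

**Lemma 1.** *A convex semicomputable game contains a dense c.e. set $D$ of rational points.*

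*Proof.* Put a rational vector $s\ge0$ into $D$ if, for some integer $m\ge1$,

$$\rho(z)<\langle s,z\rangle-\|s\|/m$$

for each of the finitely many $z\in m^{-1}\mathbb Z^n_{\ge0}$ with $1\le\|z\|\le1+n/m$. By homogeneity this condition is semidecidable.

Suppose $s\in D$ and $p\in\Delta$. Round $p$ up to a grid point $z$. Then $\rho(p)\le\rho(z)<\langle s,p\rangle$, so $s\in S$ by (1). Conversely, a rational $s\in S+\delta\mathbf 1$ with $\delta>0$ passes the test once $m>\|s\|/\delta$. Such points are dense in $S$. ∎

### 2.4 Processes and Complexities

A *process* is a function $L\colon[n]^*\to[0,\infty]$ such that for every $x$ there is $s\in\bar S$ with

$$L(xy)\ge L(x)+s_y\quad\text{for all }y\in[n].\tag{3}$$

For finite $L$ this says that the vector of increments at each string lies in $S$. A *superloss process* is an upper semicomputable process with $L(\Lambda)=0$. An example is $x\mapsto u[x]$ for rational $u\in S$. Resetting the value at $\Lambda$ to zero preserves (3).

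Let $f\colon\mathbb Z_{\ge0}\to[1,\infty)$. A superloss process $K$ is a *complexity up to $f$* if for every superloss process $L$ there is a constant $C$ such that

$$K(x)\le L(x)+Cf(|x|)\quad\text{for all }x.$$

A *predictive complexity* is a complexity up to $f\equiv1$. Comparison with $u[\cdot]$ shows that complexities are finite.

**Lemma 2.** *A pointwise limit of processes is a process. Every process is a pointwise limit of finite processes.*

*Proof.* The first claim follows from the compactness of $\bar S$ and the continuity of addition on $[0,\infty]$. For the second, choose $s^{x,j}\in S$ converging to the vector in (3) at $x$. Put $L_j(\Lambda)=\min\{L(\Lambda),j\}$ and

$$L_j(xy)=\max\big\{L_j(x)+s^{x,j}_y,\ \min\{L(xy),j\}\big\}.$$

Then $L_j(x)\to L(x)$ by induction on $|x|$. ∎

The next lemma is standard for computable games. We prove it because our hypothesis is weaker.

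**Lemma 3.** *For a convex semicomputable game there is a uniformly upper semicomputable sequence of processes $L_1,L_2,\dots$ containing every superloss process.*

*Proof.* Call $M$ *elementary* if it is nonnegative and rational on a finite prefix-closed set (its domain), is infinite elsewhere, and satisfies (3) with vectors from $D$. The elementary processes can be effectively enumerated.

List all upper semicomputable functions $U\colon[n]^*\to[0,\infty]$. Given $U$, let $U_j(x)$ be the least strict upper bound on $U(x)$ enumerated within $j$ steps, or $\infty$ if there is none. Start from $M_0\equiv\infty$. At stage $j$, search for an elementary $M_j$ such that

$$M_j\le\min\{M_{j-1},U_j\},\qquad U<M_j\text{ on the domain of }M_j.$$

These conditions are semidecidable. Whether or not every search ends, the infimum of the $M_j$ that are found is a process, by Lemma 2. It is upper semicomputable uniformly in $U$.

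Suppose that $U$ is a process. We show that stage $j$ ends. Let $F$ be the prefix closure of the finite set on which $\min\{M_{j-1},U_j\}<\infty$. By (3), $U$ is finite on $F$, and it is strictly below that minimum there. For $x\in F$ choose rationals with

$$U(x)+2|x|\delta<M_j(x)<U(x)+(2|x|+1)\delta.$$

For small $\delta>0$ the required inequalities hold. If $s$ is the vector in (3) for $U$ at $x$, then $M_j(xy)-M_j(x)>s_y+\delta$ whenever $xy\in F$. Since $D$ is dense in $\bar S$, the process $M_j$ is elementary. Thus every stage ends, and $U\le\inf_jM_j\le\inf_jU_j=U$. ∎

## 3. The Modulus of an Anti-Norm

### 3.1 Definition and Elementary Properties

For $p,q\in\Delta$ and integers $T\ge1$, define

$$J(p,q)=\tfrac12\big(\rho(p+q)-\rho(p)-\rho(q)\big),\qquad \Phi(T)=\max_{p,q\in\Delta}\frac{J(p,q)}{1/T+h(p,q)},$$

and set $\Phi(0)=0$. Thus $2J\ge0$ is the slack in the reverse triangle inequality for $\rho$. Support functions add under Minkowski addition, and hence so does $J$. Consequently

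$$\max\{\Phi_S,\Phi_{S'}\}\le\Phi_{S+S'}\le\Phi_S+\Phi_{S'}.\tag{4}$$

**Lemma 4.** *The function $\Phi$ is nondecreasing, and $\Phi(T)/T$ decreases to $0$. If the game is computable, so is $\Phi$.*

*Proof.* Both monotonicity claims hold for each fixed pair $p,q$. The continuous functions $J/(1+Th)$ decrease pointwise to $0$ on $\Delta^2$, so they do so uniformly by Dini's theorem.

If $z\le p\le z+\mathbf 1/m$ with $z\in m^{-1}\mathbb Z_{\ge0}^n\cap[0,1]^n$, then $\rho(z)\le\rho(p)\le\rho(z+\mathbf 1/m)$. For a computable game, the largest gap between these bounds is computable from $m$. It tends to zero by uniform continuity. Hence $\rho$ can be approximated effectively and uniformly on $\Delta$, and so $\Phi(T)$ is computable. ∎

### 3.2 Comparison with Log Loss

**Proposition 5.** *There are absolute constants $c_0,C_0>0$, independent of $n$, with the following properties.*

1. *An $\eta$-mixable game has $\Phi\le C_0/\eta$.*
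2. *A convex game with $\Phi\le b$, where $b>0$, is $(c_0/b)$-mixable.*

*Proof.* Let $H$ be Shannon entropy, and let $J_H(p,q)=H(\frac{p+q}2)-\frac12(H(p)+H(q))$. Both $J_H$ and $h$ are sums over $y$ of a continuous $1$-homogeneous function of $(p_y,q_y)$. On the segment $p_y+q_y=1$, each of these two functions vanishes only at the midpoint, and there to exactly second order. So $c_0h\le J_H\le C_0h$ for absolute constants.

Write $\mathrm{kl}$ for binary relative entropy. The vector (2) satisfies

$$g_y=\min_{\theta_y\in[0,1]}\big\{\theta_yu_y+(1-\theta_y)v_y+\eta^{-1}\mathrm{kl}(\theta_y,\pi)\big\}.$$

Fix $m\in\Delta$ and substitute $\theta_ym_y=\alpha p_y$ and $(1-\theta_y)m_y=(1-\alpha)q_y$. This gives

$$\langle g,m\rangle=\min\Big\{\alpha\langle u,p\rangle+(1-\alpha)\langle v,q\rangle+\frac{H(m)-\alpha H(p)-(1-\alpha)H(q)+\mathrm{kl}(\alpha,\pi)}{\eta}\Big\},\tag{5}$$

where the minimum is over the decompositions $m=\alpha p+(1-\alpha)q$ with $p,q\in\Delta$ and $\alpha\in[0,1]$.

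For claim 1, take $\alpha=\pi=\frac12$, use $\langle g,m\rangle\ge\rho(m)$, and take infima over $u$ and $v$. We obtain $J\le J_H/\eta\le C_0h/\eta$.

For claim 2, letting $T\to\infty$ gives $J\le bh\le J_H/\eta$ with $\eta=c_0/b$. So $H/\eta-\rho$ is continuous and midpoint concave on $\Delta$, and hence concave. Every candidate in (5) is therefore at least $\rho(m)$, and $g\in S$ by (1). ∎

### 3.3 Comparison with the Cobb–Douglas Loss

The definition of $\Phi$ involves only vectors of equal mass. The Cobb–Douglas anti-norm $(\alpha,\beta)\mapsto\sqrt{\alpha\beta}$ lets us pass to unequal masses. The doubling step in the proof is familiar from the theory of approximately convex functions (Ng and Nikodem, 1993).

**Proposition 6.** *Suppose $a,b\ge0$ and $J\le a+bh$ on $\Delta^2$. If $z,w\ge0$ and $z+w\in\Delta$, then*

$$\rho(z+w)-\rho(z)-\rho(w)\le2a+8b\Big(\sqrt{\|z\|\|w\|}-\sum_y\sqrt{z_yw_y}\Big).$$

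*Proof.* Fix $p,q\in\Delta$ and put

$$m_\pi=\pi p+(1-\pi)q,\qquad \varphi(\pi)=\rho(m_\pi)-\pi\rho(p)-(1-\pi)\rho(q),\qquad \chi(\pi)=\sqrt{\pi(1-\pi)}.$$

Writing $z=\pi p$ and $w=(1-\pi)q$, we must show that $\psi:=\varphi-8b\,h(p,q)\chi$ is at most $2a$.

Let $\pi\le\frac12$. Then $m_\pi$ is the midpoint of $q$ and $m_{2\pi}$. Convexity of $h(q,\cdot)$ gives $h(q,m_{2\pi})\le2\pi h(p,q)$. Therefore

$$\varphi(\pi)=\tfrac12\varphi(2\pi)+J(q,m_{2\pi})\le\tfrac12\varphi(2\pi)+a+2\pi b\,h(p,q).$$

Since $\chi(2\pi)\le\sqrt2\,\chi(\pi)$ and $\pi\le\chi(\pi)$, we have $4\chi(2\pi)+2\pi\le8\chi(\pi)$. It follows that $\psi(\pi)\le\frac12\psi(2\pi)+a$.

Exchanging $p$ and $q$ deals with $\pi\ge\frac12$. Thus $\max\psi\le\frac12\max\psi+a$, as required. ∎

## 4. Obstructions to Universality

### 4.1 Convexity

The following observation is well known.

**Lemma 7.** *Suppose $u,v\in S$ and $m=(u+v)/2\notin S$. There is $\varepsilon>0$ such that, for every process $L$ and every $T$, some $x$ of length $T$ has*

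$$L(x)\ge\min\{u[x],v[x]\}+\varepsilon T.$$

*Proof.* Choose $\varepsilon$ with $m+\varepsilon\mathbf 1\notin S$. Every $s\in\bar S$ then has a coordinate with $s_y>m_y+\varepsilon$. Choosing such an outcome at each step gives $L(x)\ge m[x]+\varepsilon T$. ∎

Since $S$ is closed, every non-convex game contains such a pair, and the pair can be taken rational.

### 4.2 Two Distributions

A finite process is specified by its initial value and one point of $S$ at each string. Its possible vectors of total increments at depth $T$ therefore form a Minkowski sum of linear images of $S$. Taking support functions, we find that for any distribution $P$ on $[n]^T$,

$$\sum_{|x|=T}P(x)L(x)-L(\Lambda)=\sum_{|x|<T}\sum_yP(xy)\big(L(xy)-L(x)\big)\ge\sum_{|x|<T}\rho\big((P(xy))_y\big).\tag{6}$$

Here $P$ of a shorter string is its marginal probability.

For $p,q\in\Delta$ and $u,v\in S$, define

$$R(T;p,q,u,v)=\frac{J(p,q)}{4\,(1/T+h(p,q))}-\frac T2\Big(\langle u,p\rangle-\rho(p)+\langle v,q\rangle-\rho(q)\Big).$$

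By the definition of $\rho$,

$$\sup_{p,q,u,v}R(T;p,q,u,v)=\Phi(T)/4.\tag{7}$$

By continuity, this remains true with $p,q$ rational and $u,v$ in a dense subset of $S$.

**Lemma 8.** *For every process $L$ and string $x_0$, there is $x$ of length $T$ with*

$$L(x_0x)\ge L(x_0)+\min\{u[x],v[x]\}+R(T;p,q,u,v).$$

*Proof.* Replacing $L$ by $L(x_0\,\cdot)$, assume $x_0=\Lambda$. We may also assume that $L$ is finite up to depth $T$, since otherwise the claim is trivial. Let $P(x)=(p^x+q^x)/2$, and abbreviate $J=J(p,q)$ and $h=h(p,q)$.

For $0\le\alpha\le\beta$, write $\alpha p+\beta q=\alpha(p+q)+(\beta-\alpha)q$, and argue symmetrically if $\beta\le\alpha$. Superadditivity and homogeneity give

$$\rho(\alpha p+\beta q)\ge\alpha\rho(p)+\beta\rho(q)+2\min\{\alpha,\beta\}J.$$

Hence the right side of (6) is at least

$$\frac T2\big(\rho(p)+\rho(q)\big)+J\sum_{t<T}\sum_{|x|=t}\min\{p^x,q^x\}.$$

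By Cauchy–Schwarz, the inner sum is at least $\frac12\big(\sum_{|x|=t}\sqrt{p^xq^x}\big)^2=\frac12r^t$, where $r=(1-h)^2$. From $r^T\le1/(1+T(1-r))$ and $1-r\le2h$ we get

$$\sum_{t<T}r^t\ge\frac1{1/T+1-r}\ge\frac1{2(1/T+h)}.$$

Finally, the $P$-expectation of $\min\{u[x],v[x]\}$ is at most $\frac T2(\langle u,p\rangle+\langle v,q\rangle)$. So the claimed inequality holds in expectation, and therefore for some $x$. ∎

### 4.3 Making the Constants Uniform

Different horizons call for different pairs $u,v$, and a complexity may use a different constant for each pair. To prevent this, we graft all the pairs onto the complexity itself.

**Lemma 9.** *Let $K$ be a complexity up to $f$. Let $(u_k,v_k)_{k\ge1}$ be a computable sequence of pairs of rational points of $S$. There is a constant $C$ such that, for all $k,T\ge1$ and $p,q\in\Delta$,*

$$R(T;p,q,u_k,v_k)\le Cf(k+T).$$

*Proof.* Let $x_k$ consist of $k-1$ ones followed by a two. No $x_k$ is a prefix of another. Put

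$$L(x_kx)=K(x_k)+u_k[x],\qquad L'(x_kx)=K(x_k)+v_k[x],$$

and let $L=L'=K$ on strings having no $x_k$ as a prefix. Both functions satisfy (3), vanish at $\Lambda$ and are upper semicomputable. So there is a single $C$ with

$$K(x_kx)\le K(x_k)+\min\{u_k[x],v_k[x]\}+Cf(k+|x|)$$

for all $k$ and $x$. Apply Lemma 8 to $K$ at $x_k$, recalling that $K$ is finite. ∎

## 5. New Processes from Old

### 5.1 Combining Two Processes

A rule for combining processes should be monotone in their values, so that upper semicomputability is preserved. We obtain one from the set $\{s\in\mathbb R^2_{\ge0}\mid s_1s_2\ge B^2\}$, where $B>0$. This is the superprediction set of a Cobb–Douglas loss, and its support function is $2B\sqrt{z_1z_2}$.

Define $G_B(\xi,\zeta)-B$ to be the largest $c$ for which $(\xi-c,\zeta-c)$ lies in this set. Explicitly,

$$
\begin{aligned}
G_B(\xi,\zeta)&=\frac{\xi+\zeta}2-\sqrt{\frac{(\xi-\zeta)^2}4+B^2}+B\\
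&=\min_{\pi\in[0,1]}\Big\{\pi\xi+(1-\pi)\zeta+B\big(1-2\sqrt{\pi(1-\pi)}\big)\Big\}.
\end{aligned}\tag{8}
$$

The same square-root potential is used for bandit problems (Audibert and Bubeck, 2009).

The function $G_B(\xi,\zeta)$ is nondecreasing in $\xi$, $\zeta$ and $B$, and

$$\min\{\xi,\zeta\}\le G_B(\xi,\zeta)\le\min\{\xi,\zeta\}+B.\tag{9}$$

It extends continuously to $[0,\infty]^2$, with $G_B(\xi,\infty)=G_B(\infty,\xi)=\xi+B$.

**Lemma 10.** *Suppose $S$ is convex and $J\le a+bh$, with $a\ge0$ and $b>0$. Let $B=4b$. For $u,v\in S$ and $\xi,\zeta\in\mathbb R$, the vector*

$$g_y=G_B(\xi+u_y,\zeta+v_y)-G_B(\xi,\zeta)+2a$$

*belongs to $S$.*

*Proof.* Fix $p\in\Delta$. Let $\pi_y$ attain the minimum in (8) at $(\xi+u_y,\zeta+v_y)$. Put $z_y=\pi_yp_y$ and $w=p-z$. Then

$$\sum_yp_yG_B(\xi+u_y,\zeta+v_y)=\|z\|\xi+\|w\|\zeta+\langle u,z\rangle+\langle v,w\rangle+B-2B\sum_y\sqrt{z_yw_y}.$$

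Taking $\pi=\|z\|$ in (8) gives

$$G_B(\xi,\zeta)\le\|z\|\xi+\|w\|\zeta+B-2B\sqrt{\|z\|\|w\|}.$$

Subtracting, and using Proposition 6,

$$\langle g,p\rangle\ge\rho(z)+\rho(w)+2a+8b\Big(\sqrt{\|z\|\|w\|}-\sum_y\sqrt{z_yw_y}\Big)\ge\rho(p).$$

Now apply (1). ∎

### 5.2 Combining All Processes

A *schedule* is a computable sequence of rational pairs $(a_t,b_t)_{t\ge1}$ such that $a_t\ge0$, the $b_t$ are positive and nondecreasing, and $J\le a_t+b_th$ for every $t$. With $b_0=b_1$, its *cost* is

$$e(T)=4b_T+2\sum_{t=1}^Ta_t.$$

**Proposition 11.** *A convex semicomputable game with a schedule of cost $e$ has a complexity up to $1+e$.*

*Proof.* For processes $L,L'$ and $|x|=T$, define

$$(L\boxplus L')(x)=G_{4b_T}\big(L(x),L'(x)\big)+2\sum_{t=1}^Ta_t.$$

Suppose first that $L$ and $L'$ are finite. Since $G_{4b_{T-1}}\le G_{4b_T}$, the increment of $L\boxplus L'$ from depth $T-1$ to depth $T$ dominates the vector of Lemma 10 for $(a_T,b_T)$. So $L\boxplus L'$ is a process. Lemma 2 and continuity extend this to arbitrary processes. By (9),

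$$(L\boxplus L')(x)\le\min\{L(x),L'(x)\}+e(|x|).$$

Take the sequence of Lemma 3 and put

$$K_m=L_1\boxplus\big(L_2\boxplus(\cdots\boxplus(L_m\boxplus\infty)\cdots)\big),$$

where $\infty$ denotes the identically infinite process. Monotonicity gives $K_{m+1}\le K_m$, and for $k\le m$ we have $K_m(x)\le L_k(x)+k\,e(|x|)$.

The $K_m$ are uniformly upper semicomputable, because $G_B$ is computable, continuous and monotone. By Lemma 2, $K=\inf_mK_m$ is an upper semicomputable process. Resetting $K(\Lambda)$ to zero completes the proof. ∎

**Lemma 12.** *A computable game with unbounded $\Phi$ has a schedule with $e(T)\le16\Phi(T)+32$ for $T\ge1$.*

*Proof.* By Lemma 4 we can compute an integer in $(\Phi(T),\Phi(T)+2]$ for each $T\ge1$. Take running maxima and round up to powers of two. This gives a computable, nondecreasing, unbounded sequence with

$$\Phi(T)\le b_T\le2\Phi(T)+4.$$

Let $\tau(t)$ be the largest $T$ with $b_T=b_t$, and set $a_t=b_t/\tau(t)$. Then

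$$J\le\Phi(\tau(t))\big(1/\tau(t)+h\big)\le a_t+b_th.$$

The sum of the $a_t$ over all $t$ with $b_t=2^j$ is at most $2^j$. Hence $\sum_{t\le T}a_t\le2b_T$, and $e(T)\le8b_T$. ∎

## 6. The Existence of Predictive Complexity

### 6.1 Constant Error

The first theorem makes no effectivity assumption on the game.

**Theorem 13.** *A game with finitely many outcomes has a predictive complexity if and only if it is mixable and semicomputable.*

*Proof.* Suppose the game is mixable and semicomputable. It is convex, and by Proposition 5 there is a rational $b>0$ with $J\le bh$. Apply Proposition 11 to the constant schedule $(0,b)$.

Conversely, let $K$ be a predictive complexity. Lemma 7, applied to rational pairs, shows that $S$ is convex. Next, for $p\in\Delta$,

$$\rho(p)=\inf_{T\ge1}\frac1T\sum_{|x|=T}p^xK(x).$$

Indeed, every term on the right is at least $\rho(p)$ by (6). Comparing $K$ with $u[\cdot]$ shows that the infimum is at most $\langle u,p\rangle$ for every rational $u\in S$. The formula shows that the game is semicomputable.

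Lemma 1 now provides $D$. Apply Lemma 9 to an enumeration of $D\times D$. By (7), $\Phi(T)\le4C$ for all $T$, so the game is mixable by Proposition 5. ∎

### 6.2 Growing Error

**Theorem 14.** *Let $S$ be a computable game, and let $f\colon\mathbb Z_{\ge0}\to[1,\infty)$ be arbitrary.*

1. *If $S$ is convex, it has a complexity up to $f$ if and only if $\Phi\lesssim f$.*
2. *If $S$ is not convex, it has a complexity up to $f$ if and only if $T\lesssim f(T)$.*

*In each case a single superloss process serves for all admissible $f$.*

*Proof.* Let $S$ be convex. If $\Phi$ is bounded, there is a predictive complexity by Proposition 5 and Theorem 13. Otherwise there is a complexity up to $1+\Phi$ by Lemma 12 and Proposition 11.

For necessity, given $k\ge1$, search for rational $p_k,q_k\in\Delta$ and $u_k,v_k\in D$ such that

$$R(T;p_k,q_k,u_k,v_k)>\Phi(k)/4-1\quad\text{for both }T=k\text{ and }T=k+1.$$

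The condition is semidecidable by Lemma 4. The search ends, because the first term of $R$ is nondecreasing in $T$ and the second can be made arbitrarily small. If there is a complexity up to $f$, Lemma 9 gives $\Phi(k)\le4+4Cf(N)$ for $N=2k$ and $N=2k+1$. For these $N$, Lemma 4 gives $\Phi(N)\le3\Phi(k)$. Since $f\ge1$, claim 1 follows.

In claim 2, necessity is Lemma 7. For sufficiency take $K=u[\cdot]$ for any rational $u\in S$, and recall that processes are nonnegative. ∎

### 6.3 Infinitely Many Outcomes

The constants in Proposition 5 do not depend on $n$. This allows us to prove the necessity of mixability beyond finite alphabets.

Let $\Gamma$ be a compact metric space, $\mathcal Y$ a metric space, and $\lambda\colon\Gamma\times\mathcal Y\to[0,\infty]$ continuous. The loss is *mixable* if, for some $\eta>0$, every mixture (2) of two functions $\lambda(\gamma,\cdot)$ and $\lambda(\gamma',\cdot)$ dominates some $\lambda(\gamma'',\cdot)$.

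We assume that there are dense sequences $(\gamma_i)$ in $\Gamma$ and $(\omega_j)$ in $\mathcal Y$ such that:

- $\lambda(\gamma_i,\omega_j)$ is finite and computable from $i$ and $j$;
- the games $S_n$ obtained by retaining the outcomes $\omega_1,\dots,\omega_n$ are computable uniformly in $n$.

A *static strategy* is a sequence of predictions $(\gamma_{i_t})_{t\ge1}$ with $t\mapsto i_t$ computable. A predictive complexity must in particular compete with these strategies.

**Theorem 15.** *Suppose $K\colon\mathcal Y^*\to[0,\infty]$ has the following properties.*

1. *For every $x$ there is $\gamma$ with $K(xy)\ge K(x)+\lambda(\gamma,y)$ for all $y$.*
2. *For every static strategy, $K$ exceeds its cumulative loss by at most a constant.*

*Then $\lambda$ is mixable. No effectivity of $K$ is required.*

*Proof.* The restriction of $K$ is a process for each $S_n$. If some $S_n$ were not convex, two finite loss vectors would have their midpoint outside $S_n$. By density we could take them to be the loss vectors of some $\gamma_i$ and $\gamma_{i'}$, and Lemma 7 would contradict property 2. So every $S_n$ is convex.

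Suppose that $\sup_{n,T}\Phi_{S_n}(T)=\infty$. We construct two static strategies in blocks. Assume they have been defined for the first $t_k$ rounds, where $t_1=0$. Let $x_k$ be $\omega_1$ repeated $t_k$ times, and compute a rational upper bound $E_k$ on both cumulative losses on $x_k$.

Search for $n,T,i,i'$ and rational $p,q$ such that, in the game $S_n$,

$$R(T;p,q,u,v)>E_k+k,$$

where $u,v$ are the loss vectors of $\gamma_i,\gamma_{i'}$. The search ends by (7), since the infimum defining $\rho$ can be taken over the loss vectors of the $\gamma_i$. Extend the two strategies by $T$ copies of $\gamma_i$ and $\gamma_{i'}$ respectively.

By Lemma 8 there is an extension of $x_k$ on which $K$ exceeds the smaller of the two finite cumulative losses by at least $k$. As $k$ is arbitrary, this contradicts property 2.

The supremum is therefore finite. By Proposition 5, all the $S_n$ are $\eta$-mixable with the same $\eta$. Given a mixture $g$ as in (2), the sets

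$$\{\gamma\in\Gamma\mid\lambda(\gamma,\omega_j)\le g(\omega_j)\text{ for }j\le n\}$$

are nonempty, compact and nested. A point of their intersection satisfies $\lambda(\gamma,\cdot)\le g$ on all of $\mathcal Y$, by continuity. ∎

## 7. Examples of the Modulus

### 7.1 Some Familiar Losses

**Example 16 (Bounded losses).** For a bounded loss, $\rho$ is Lipschitz, so $J\lesssim\|p-q\|\lesssim\sqrt h$. Since $\sqrt h/(1/T+h)\le\sqrt T/2$, we recover the bound $\Phi\lesssim\sqrt T$.

Suppose also that $\rho|_\Delta$ fails to be differentiable at a relative interior point $m$. For a suitable direction $d$, the pair $m\pm\delta d$ has $J\gtrsim\delta$ and $h\lesssim\delta^2$. Taking $\delta\asymp T^{-1/2}$ gives $\Phi\asymp\sqrt T$. This covers randomised misclassification loss for every $n$.

**Example 17 (Cobb–Douglas loss).** Let $\rho(z)=\prod_yz_y^{\theta_y}$, where $\theta\in\Delta$ is rational and $0<\theta_1=\min_y\theta_y$. We show that

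$$\Phi(T)\asymp T^{1-\theta_1}.$$

Put $\varepsilon=1/T$ with $T\ge2$. Let $p$ be uniform on $\{2,\dots,n\}$ and let $q=(1-\varepsilon)p+\varepsilon(1,0,\dots,0)$. Then $h(p,q)\le\varepsilon$ and

$$J(p,q)\ge(2^{-\theta_1}-\tfrac12)\rho(q)\gtrsim\varepsilon^{\theta_1}.$$

This gives the lower bound.

For the upper bound, let $\rho_\varepsilon(p)=\rho(p+\varepsilon\mathbf 1)$ for $p\in\Delta$. Changing one coordinate at a time shows that $0\le\rho_\varepsilon-\rho\le2n\varepsilon^{\theta_1}$. With $p$ in the relative interior and $z=p+\varepsilon\mathbf 1$,

$$-\nabla^2\rho(z)[d,d]\le\rho(z)\sum_y\frac{d_y^2}{z_y^2}\le2\varepsilon^{\theta_1-1}\sum_y\frac{d_y^2}{p_y}.$$

So $2\varepsilon^{\theta_1-1}H-\rho_\varepsilon$ is concave on $\Delta$. Hence $J\le2n\varepsilon^{\theta_1}+2C_0\varepsilon^{\theta_1-1}h$, which gives the upper bound.

With equal exponents this is the multiclass boosting loss. Its best possible complexity is thus up to $T^{1-1/n}$.

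**Example 18 (Binary restrictions do not suffice).** Let $n=3$, and let $S$ be the Minkowski sum of the log loss game and the equal-exponent Cobb–Douglas game. On $\Delta$,

$$\rho(p)=H(p)+(p_1p_2p_3)^{1/3}.$$

On each edge of the simplex $\rho=H$. So every restriction to two outcomes is the log loss game, and has a predictive complexity. Nevertheless $\Phi\asymp T^{2/3}$ by (4).

### 7.2 Designing a Loss with a Given Modulus

Up to constant factors, Lemma 4 lists the only constraints on an unbounded modulus.

**Proposition 19.** *Let $f$ be a computable function from the positive integers to the rationals in $[1,\infty)$. Suppose that $f$ is nondecreasing and unbounded, and that $f(T)/T$ is nonincreasing with limit $0$. Then some computable convex binary game has $\Phi(T)\asymp f(T)$ for $T\ge1$.*

*Proof.* Let $\beta(z)=z_1z_2/(z_1+z_2)$, a multiple of the Brier anti-norm. For an integer $N\ge1$ let $\rho_N(z)=\beta(Nz_1,z_2)$, with gap $J_N$ and modulus $\Phi_N$. We first show that

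$$\tfrac1{24}\min\{T,N\}\le\Phi_N(T)\le\min\{T,N\}.\tag{10}$$

With $z=(Np_1,p_2)$ and $w=(Nq_1,q_2)$, direct calculation and Cauchy–Schwarz give

$$2J_N(p,q)=\frac{(z_1w_2-z_2w_1)^2}{\|z\|\|w\|(\|z\|+\|w\|)}\le\frac{N(\sqrt{p_1q_2}-\sqrt{p_2q_1})^2}{\|z\|+\|w\|}\le Nh(p,q).$$

The last step uses $(\sqrt{p_1q_2}-\sqrt{p_2q_1})^2=1-(1-h)^2$ and $\|z\|,\|w\|\ge1$. Also $J_N\le1$, since $0\le\rho_N\le1$ on $\Delta$. This proves the upper bound in (10).

The pair $p=(0,1)$, $q=(1/N,1-1/N)$ has $J_N\ge1/12$ and $h\le1/N$. So $\Phi_N(N)\ge N/24$, and Lemma 4 gives the lower bound.

We now use a lacunary sequence of the kind familiar in interpolation theory (Janson, 1981). Put $N_0=1$ and $c_k=f(N_k)/N_k$. Let $N_{k+1}$ be the least $N$ with

$$f(N)\ge2f(N_k)\quad\text{and}\quad f(N)/N\le c_k/2.$$

The series $\rho=\sum_kc_k\rho_{N_k}$ converges uniformly on $\Delta$ at a geometric rate, and so defines a computable convex game. By additivity of $J$ and (10),

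$$\tfrac1{24}\sup_kc_k\min\{T,N_k\}\le\Phi(T)\le\sum_kc_k\min\{T,N_k\}.$$

Let $N_k\le T<N_{k+1}$. The sum is at most $2f(N_k)+2Tc_{k+1}\le4f(T)$.

For the lower bound, one of the two defining conditions fails at $N_{k+1}-1$. If the first fails, then $c_kN_k>f(T)/2$. If the second fails, then $c_{k+1}>c_k/4$, and so $c_{k+1}T>f(T)/4$. In both cases $\Phi(T)\ge f(T)/96$. ∎

## 8. Conclusion

For a finite alphabet, a predictive complexity exists precisely when the game is mixable and its Bayes risk can be approximated effectively from above. For a computable convex game that is not mixable, the unavoidable error is the modulus $\Phi$. This compares the slack in the reverse triangle inequality for the Bayes risk with the Hellinger distance. The familiar order $\sqrt T$ is one of many that occur.

For infinite outcome spaces we have proved that mixability is necessary, but we have not determined the optimal weak complexities. The estimates of Sections 3 to 5 have constants independent of the number of outcomes. Extending Theorem 14 should therefore be mainly a matter of finding suitable effectivity assumptions.

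## References

J.-Y. Audibert. Fast learning rates in statistical inference through aggregation. *Annals of Statistics*, 37(4):1591–1646, 2009.

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In *COLT*, 2009.

A. J. Cabrera Pacheco and R. C. Williamson. The geometry of mixability. arXiv:2302.11905, 2023.

D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 19, 1991.

T. van Erven, M. D. Reid and R. C. Williamson. Mixability is Bayes risk curvature relative to log loss. *Journal of Machine Learning Research*, 13:1639–1663, 2012.

D. Haussler, J. Kivinen and M. K. Warmuth. Sequential prediction of individual sequences under general loss functions. *IEEE Transactions on Information Theory*, 44, 1998.

S. Janson. Minimal and maximal methods of interpolation. *Journal of Functional Analysis*, 44, 1981.

Y. Kalnishkan. Predictive complexity for games with finite outcome spaces. In *Measures of Complexity*. Springer, 2015.

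Y. Kalnishkan, V. Vovk and M. V. Vyugin. A criterion for the existence of predictive complexity for binary games. In *ALT*, 2004a.

Y. Kalnishkan, V. Vovk and M. V. Vyugin. Loss functions, complexities, and the Legendre transformation. *Theoretical Computer Science*, 313, 2004b.

Y. Kalnishkan and M. V. Vyugin. Mixability and the existence of weak complexities. In *COLT*, pages 105–120, 2002a.

Y. Kalnishkan and M. V. Vyugin. On the absence of predictive complexity for some games. In *ALT*, 2002b.

Y. Kalnishkan and M. V. Vyugin. The weak aggregating algorithm and weak mixability. *Journal of Computer and System Sciences*, 74, 2008.

Z. Mhammedi and R. C. Williamson. Constant regret, generalized mixability, and mirror descent. In *NeurIPS*, 2018.

C. T. Ng and K. Nikodem. On approximately convex functions. *Proceedings of the American Mathematical Society*, 118, 1993.

M. D. Reid, R. M. Frongillo, R. C. Williamson and N. Mehta. Generalized mixability via entropic duality. In *COLT*, 2015.

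R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

V. Vovk. A game of prediction with expert advice. *Journal of Computer and System Sciences*, 56, 1998.

V. Vovk and C. Watkins. Universal portfolio selection. In *COLT*, 1998.

R. C. Williamson and Z. Cranko. The geometry and calculus of losses. *Journal of Machine Learning Research*, 24, 2023. First version on arXiv, September 2022.

A. K. Zvonkin and L. A. Levin. The complexity of finite objects and the development of the concepts of information and randomness by means of the theory of algorithms. *Russian Mathematical Surveys*, 25, 1970.
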